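# The Limit of Synergy between Institutional Incentives and Unweighted Networks in the Trust Game under Weak Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular network can lower the penalty that an institution needs to sustain trust. We determine how much further any finite unweighted network can lower the penalty needed against untrustworthy investors. We assume imitation updating, accumulated payoffs, weak selection and a single, uniformly placed mutant. If every agent has at least $k$ neighbours and $r$ is the return from honoured trust, the penalty must exceed $1-r-(1+r)/(k+1)$. Networks of hubs and cliques approach this bound, so heterogeneity is worth exactly one unit of degree. Equivalently, the rule $b/c>k+2$ for regular graphs can be improved to $b/c>k+1$ and no further. Trust can be stable without a penalty if and only if $r>k/(k+2)$. For smaller $r$, every sequence of networks approaching the bound needs, in the limit, more than twice that penalty against untrustworthy non-investors.

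**Index Terms.** Evolutionary dynamics, trust game, complex networks, synergy, coalescing random walks.

## I. Introduction

Trust among self-interested agents can be supported by an institution that penalises betrayal, and by a network that keeps trustworthy agents together. Since penalties are costly, it matters how much of the institution's work a network can take over.

Lim and Capraro [1] combined the two mechanisms in a trust game with return $0<r<1$. They used the replicator equation for imitation updating on $k$-regular graphs [2], [3], with $k\ge3$. Trustworthy investors repel untrustworthy ones when the penalty exceeds

$$p_{1,b}=1-r-\frac{1+r}{k+2},$$

compared with $1-r$ in a well-mixed population. This saving is their *synergy*. The penalty can be dropped altogether only if $r>2/3$. For low $r$ they also found *interference*: the network helps untrustworthy non-investors to invade. They left complex networks for future work.

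The threshold $p_{1,b}$ is a form of the benefit-to-cost rule $b/c>k+2$ [2], which Chen [4] proved for large regular graphs. On an arbitrary network, weak-selection thresholds can be computed from meeting times of random walks [5]–[7]. Heterogeneity can promote cooperation when payoffs are accumulated [8], and its effect on a multi-player trust game was studied in [9]. These results do not identify the best network. To our knowledge, the best bound valid on all networks for imitation with accumulated payoffs is $b/c>1$, due to McAvoy, Allen and Nowak [6]. In the trust game, that bound excludes no penalty at all. For a different model, birth–death updating on weighted networks, the bound $b/c>1$ is sharp [10].

Here we find the sharp bound for unweighted networks of minimum degree at least $k$, under imitation updating, accumulated payoffs and weak selection. It is $b/c>k+1$ for every $k\ge1$ (Theorems 1 and 2). The main tool is an exact formula that splits the effect of a network into one term per agent, each of which can be bounded from local information. We then show that approaching the bound determines the threshold against non-investors too (Theorem 3). For low $r$, maximal synergy therefore forces interference.

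## II. Model: The Symmetric Binary Trust Game

An agent either invests ($I$) or does not ($N$), and is either trustworthy ($T$) or untrustworthy ($U$). Honoured trust gives both parties $r\in(0,1)$. Betrayal gives the trustee $1$ and the investor $-1$.

### A. Incentives

Betrayal carries a penalty $p\ge0$. In the order $IT,IU,NT,NU$, the payoff matrix of [1] is

$$[a_{XY}]=\begin{pmatrix}2r&r-1&r&-1\\ 1+r-p&-p&r&-1\\ r&r&0&0\\ 1-p&1-p&0&0\end{pmatrix}.$$

A tax subtracted from every entry cancels from all conditions below, so we omit it.

### B. Evolutionary Game Dynamics on Graphs

For an integer $k\ge1$, let $\mathcal G_k$ be the set of finite connected simple graphs with all degrees at least $k$. Agents occupy the $N$ nodes of $G\in\mathcal G_k$. Agent $i$ has degree $d_i$, and we put

$$w_i=d_i+1,\qquad \alpha_i=d_i/w_i,\qquad W=\sum_iw_i,\qquad Q=\sum_id_iw_i .$$

As in [2], the payoff $\phi_i$ is the sum over the games with all neighbours, and fitness is $1+\varepsilon\phi_i$. Each agent revises at rate $1$. It copies itself or a neighbour, chosen with probability proportional to fitness. This is the update rule behind the replicator equation in [1].

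That equation is restricted to regular graphs, so we use the stochastic process itself. Let $\rho_{X|Y}$ be the probability that one uniformly placed $X$-agent takes over a population of $Y$-agents. Let $\rho'_{X|Y}$ be its derivative at $\varepsilon=0$. We say that $IT$

- *resists* $X$ if $\rho'_{X|IT}<0$;
- is *stable* if it resists $IU$, $NT$ and $NU$;
- is *favoured over* $X$ if $\rho'_{IT|X}>\rho'_{X|IT}$.

In limits over networks, the derivative is always taken first and $k$ is fixed.

### C. Random Walks

Let $P_{ij}=1/w_i$ if $j=i$ or $j\sim i$, and $P_{ij}=0$ otherwise. A *walk* is the continuous-time chain with generator $L=P-I$. Its transition probabilities $h_t(i,j)=(e^{tL})_{ij}$ satisfy $w_ih_t(i,j)=w_jh_t(j,i)$.

Let $\tau_{ij}$ be the expected meeting time of independent walks from $i$ and $j$, and write $\tau=[\tau_{ij}]$. Let $\tau_{iml}$ be the expected time until some two of three independent walks meet. These times are zero if two starting points coincide. Conditioning on the first step gives

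$$L\tau+\tau L^{\mathsf T}=\operatorname{diag}(s)-J,\qquad s_i=1+2(P\tau)_{ii}>0,\tag{1}$$

where $J$ is the all-ones matrix. The diagonal of (1) holds by the definition of $s_i$.

Write $\sum^*$ for the weighted sum $\sum_i\sum_{m\sim i}\sum_l w_i(P^2)_{il}$, and define

$$C=\sum\nolimits^*\tau_{il},\qquad B=\sum\nolimits^*(\tau_{ml}-\tau_{im}),\qquad R=\sum\nolimits^*\tau_{iml}.$$

Clearly $C>0$. The network will enter the thresholds only through $\kappa=B/C$ and $\chi=R/C$.

## III. Invasion and Stability

### A. The Three Mutants

The first lemma applies the standard weak-selection method [4], [5], [7]. We include its proof for completeness.

**Lemma 1.** *The times $\tau_{ij}$ satisfy the triangle inequality, $0\le\chi\le1-\kappa$, and*

$$\frac{NW}{C}\rho'_{X|Y}=(a_{XY}-a_{YY})+(a_{YX}-a_{YY})\kappa+(a_{XX}-a_{XY}-a_{YX}+a_{YY})\frac{1+\kappa-\chi}{2}.\tag{2}$$

*Proof.* Let $x_i$ indicate that $i$ plays $X$. By reversibility, the drift of $\sum_iw_ix_i/W$ is

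$$\frac{\varepsilon}{W}\sum_iw_i\big[(P(\phi x))_i-(P\phi)_i(Px)_i\big]+O(\varepsilon^2)=\frac{\varepsilon}{W}\sum_iw_i\phi_i\big(x_i-(P^2x)_i\big)+O(\varepsilon^2).$$

It vanishes in both absorbing states, and its expected time integral is $\rho_{X|Y}-1/N$. The expected time spent in each transient state is continuous in $\varepsilon$. Hence

$$NW\rho'_{X|Y}=\Big\langle\sum_iw_i\phi_i\big(x_i-(P^2x)_i\big)\Big\rangle,$$

where $\langle\cdot\rangle$ is $N$ times the expected time integral at $\varepsilon=0$.

At $\varepsilon=0$, ancestral lines are coalescing walks. Each line ends at the initial mutant with probability $1/N$, and two distinct lines cannot both do so. Thus $\langle x_i-x_l\rangle=0$ and $\langle x_i(1-x_l)\rangle=\tau_{il}$. The triangle inequality follows from $x_i(1-x_l)\le x_i(1-x_m)+x_m(1-x_l)$.

Likewise, $\langle x_ix_m(1-x_l)\rangle$ is the expected time during which the lines of $i$ and $m$ have merged while that of $l$ is separate. Checking the five partitions of three lines gives

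$$2\langle x_ix_m(1-x_l)\rangle=\tau_{il}+\tau_{ml}-\tau_{im}-\tau_{iml}.\tag{3}$$

The payoff of $i$ from a neighbour $m$ is

$$a_{YY}+(a_{XY}-a_{YY})x_i+(a_{YX}-a_{YY})x_m+(a_{XX}-a_{XY}-a_{YX}+a_{YY})x_ix_m.$$

Multiplying by $x_i-x_l$ and applying $\sum^*\langle\cdot\rangle$ gives (2). Exchanging $i$ and $l$ in (3) and summing gives $C-B-R\ge0$. ∎

We apply (2) with resident $IT$. The divisions below are justified because Theorem 1 will give $\kappa<1$.

*1) Mutant $IU$:* The right side of (2) is $1-r-p-(1+r)\kappa$. Hence $IT$ resists $IU$ exactly when $p$ exceeds

$$p_{IU}=1-r-(1+r)\kappa.\tag{4}$$

*2) Mutant $NT$:* The right side is $-r(1+\kappa)$, so $IT$ resists $NT$ exactly when $\kappa>-1$.

*3) Mutant $NU$:* The right side is

$$1-(1+2r)\kappa-\tfrac12(p+2r)(1-\kappa+\chi).\tag{5}$$

Hence $IT$ resists $NU$ exactly when $p$ exceeds

$$p_{NU}=\frac{2\,[1-(1+2r)\kappa]}{1-\kappa+\chi}-2r.\tag{6}$$

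A negative threshold means that no penalty is needed.

### B. Effective Degrees

With a dot denoting the time derivative, define

$$\mu_l(i)=\frac{2}{\alpha_l}\int_0^\infty\dot h_t(l,i)\,\dot h_t(i,l)\,dt=\frac{2w_i}{d_l}\int_0^\infty\dot h_t(i,l)^2\,dt.\tag{7}$$

For each $l$, this is a probability distribution on the nodes. Indeed, the second expression is nonnegative, and

$$\sum_i\mu_l(i)=\frac2{\alpha_l}\int_0^\infty(L^2e^{2tL})_{ll}\,dt=-\frac{L_{ll}}{\alpha_l}=1 .$$

We call $D_l=\sum_i\mu_l(i)\,d_i$ the *effective degree* of $l$.

**Lemma 2.** *With the positive weights $z_l=d_ls_l/2$,*

$$C=\sum_lz_l(D_l+2)-Q,\qquad B=\sum_lz_l(d_l+1-D_l)-Q.\tag{8}$$

*Proof.* Put $v_i=-(L\tau L^{\mathsf T})_{ii}$, and let $y_t$ be row $i$ of $Le^{tL}$. Its entries sum to zero, $\dot y_t=y_tL$, and $y_t\to0$. By (1),

$$\frac{d}{dt}\big(y_t\tau y_t^{\mathsf T}\big)=\sum_ls_l\,\dot h_t(i,l)^2 .$$

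Integrating gives $w_iv_i=\sum_lz_l\mu_l(i)$. Therefore

$$\sum_id_iw_iv_i=\sum_lz_lD_l,\qquad\sum_iw_i^2v_i=\sum_lz_l(D_l+1).\tag{9}$$

Multiplying (1) on the left by $L$ gives $(L^2\tau)_{ii}=v_i-\alpha_is_i$. Since $P^2=I+2L+L^2$,

$$(P^2\tau)_{ii}=v_i+s_i/w_i-1.\tag{10}$$

Now $C=\sum_id_iw_i(P^2\tau)_{ii}$, so (9) and (10) give the formula for $C$.

The adjacency matrix minus the diagonal matrix of degrees is $\operatorname{diag}(w)L$. The definitions of $B$ and $C$ thus give

$$B-C=\sum_iw_i^2\big(L\tau(2L+L^2)^{\mathsf T}\big)_{ii}.$$

Multiply (1) by $L$ on the left and $L^{\mathsf T}$ on the right. As $\tau$ is symmetric, we get $2\big(L\tau(L^2)^{\mathsf T}\big)_{ii}=\sum_lL_{il}^2s_l$. Also $\sum_iw_i^2L_{il}^2=d_l^2+d_l$. Hence

$$B-C=-2\sum_iw_i^2v_i+\sum_lz_l(d_l+1),$$

and (9) gives the formula for $B$. ∎

Multiplying (1) on both sides by the stationary distribution gives the identity of [5],

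$$\sum_i(w_i/W)^2s_i=1.\tag{11}$$

On a $k$-regular graph, $D_l=k$ and $\sum_ls_l=N^2$. Then (8) gives

$$\kappa=\frac{N-2(k+1)}{(k+2)N-2(k+1)},$$

in agreement with [4, Theorem 1]. In particular, $p_{IU}\to p_{1,b}$ as $N\to\infty$.

The weights $z_l$ depend on the whole network, but the lower bound uses only their positivity. The next lemma bounds the effective degrees.

**Lemma 3.** *Let $G\in\mathcal G_k$, and let $l$ have degree $d$. There are independent, identically distributed random variables $\Lambda,\Lambda'\in(0,2]$ such that*

$$-\dot h_t(l,l)=\alpha_l\,\mathbb E e^{-\Lambda t},\qquad \mathbb E\Lambda\le\alpha_l+\frac1{k+1},\qquad\mu_l(l)=2\alpha_l\,\mathbb E\frac1{\Lambda+\Lambda'}.\tag{12}$$

*Consequently,*

$$\mu_l(l)\ge\frac{(k+1)d}{(k+2)d+1}\ge\frac12,\qquad D_l\ge d-\frac{(d-k)(d+1)}{(k+2)d+1}.\tag{13}$$

*Proof.* By reversibility, $h_t(l,l)$ is a mixture of exponentials with decay rates in $[0,2]$. Since $-\dot h_0(l,l)=\alpha_l$, this gives the first identity in (12). Differentiating it at $t=0$ gives

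$$\mathbb E\Lambda=\frac{(L^2)_{ll}}{\alpha_l}=\alpha_l+\frac1d\sum_{j\sim l}\frac1{w_j}\le\alpha_l+\frac1{k+1}.$$

The formula for $\mu_l(l)$ follows from (7). Jensen's inequality gives $\mu_l(l)\ge\alpha_l/\mathbb E\Lambda$, and hence the first part of (13). All degrees are at least $k$, so $D_l\ge d-(d-k)(1-\mu_l(l))$. This gives the second part. ∎

### C. A Lower Bound on the Penalty

Define

$$p_k^*=1-r-\frac{1+r}{k+1}=\frac{k-(k+2)r}{k+1},\qquad\eta(d)=\frac{d+k^2+k+1}{d^2+3d+1-k}.$$

For $d\ge k$, the function $\eta$ decreases from $\eta(k)=1$ to $0$. Indeed, its derivative has the sign of $d^2+3d+1-k-(2d+3)(d+k^2+k+1)<0$.

**Theorem 1.** *If $G\in\mathcal G_k$ has maximum degree $\Delta$, then*

$$\kappa<\frac1{k+1+\eta(\Delta)}<\frac1{k+1}.$$

*Hence $IT$ resists $IU$ only if $p>p_k^*$. It resists $NU$ only if $p>1-2r(k+1)/k$.*

*Proof.* Put

$$u_l=d_l+1-D_l,\qquad g_l=D_l+2-(k+1)u_l=d_l+3-(k+2)u_l.$$

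By Lemma 2,

$$C-(k+1)B=\sum_lz_lg_l+kQ.\tag{14}$$

For a node of degree $d$, (13) says that

$$u_l\le\bar u(d):=\frac{d^2+3d+1-k}{(k+2)d+1}.$$

It follows that

$$g_l\ge d+3-(k+2)\bar u(d)=\frac{d+k^2+k+1}{(k+2)d+1}>\frac1{k+2}.\tag{15}$$

The middle fraction equals $\eta(d)\bar u(d)$, which is at least $\eta(\Delta)u_l$. By (14) and (8),

$$C-(k+1)B\ge\eta(\Delta)(B+Q)+kQ>\eta(\Delta)B.$$

This is the bound on $\kappa$, and (4) gives $p_{IU}>p_k^*$.

Suppose that (5) is negative. Since $\chi\le1-\kappa$, we have $(p+2r)(1-\kappa)>1-(1+2r)\kappa$. Thus $p>1-2r/(1-\kappa)>1-2r(k+1)/k$. ∎

In a donation game with benefit $b>0$ and cost $c>0$, the right side of (2) for a mutant cooperator is $b\kappa-c$. So $b/c>k+1+\eta(\Delta)$ is necessary for it to be positive. The case $\Delta=k$ is the rule $b/c>k+2$.

### D. Networks That Approach the Bound

For $n\ge2$, build $G_{k,n}$ from a clique of $n$ *hubs*. Give each hub $n^2$ private cliques of $k$ *satellites*, and join it to all of its satellites. Satellites have degree $k$, and hubs have degree $d=kn^2+n-1$. For $k=1$, this is the dense cluster of stars studied in [5], [6]. For $k=2$, each hub carries a "ceiling fan" of [5].

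**Theorem 2.** *For each $k\ge1$, the networks $G_{k,n}$ satisfy $\kappa\to1/(k+1)$ as $n\to\infty$. Hence $\inf_{G\in\mathcal G_k}p_{IU}=p_k^*$.*

*Proof.* We show that the right side of (14) is $o(C)$. Fix a hub $H$ and one of its satellites $S$.

*1) The size of $C$:* At least half of the mass of row $H$ of $P$ lies on satellites, so $s_H\ge1+\tau_{HS}$. By the triangle inequality, $s_S\le1+4\tau_{HS}\le4s_H$. Every node has $w_i/W\le1/n$, so (11) gives $s_H\ge n/4$.

Put $M=ns_Hd^2$. Then $Q=O(nd^2)=o(M)$. By (13), $D_H\ge d/2$, so (8) gives $C\ge M/4-o(M)$.

*2) The hubs:* Group the nodes into four classes: $H$, its satellites, the other hubs, and the other satellites. The class of a walk is a Markov chain whose rates converge as $n\to\infty$. In the limit, the first two classes form a closed chain. It leaves $H$ at rate $1$ and returns at rate $1/(k+1)$. With $\lambda=(k+2)/(k+1)$, we therefore have

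$$\dot h_t(S,H)\to\frac{e^{-\lambda t}}{k+1}\quad\text{for each }t.$$

By (7) and Fatou's lemma, the mass that $\mu_H$ gives to the satellites of $H$ is

$$kn^2\,\frac{2(k+1)}d\int_0^\infty\dot h_t(S,H)^2dt\ \ge\ \frac1{k+2}-o(1).$$

Hence $D_H\le(k+1)d/(k+2)+o(d)$. So

$$0<g_H=(k+2)D_H+2-(k+1)(d+1)\le o(d),$$

and the hubs contribute $o(M)$ to (14).

*3) The satellites:* By (7), $\alpha_l\mu_l(i)=\alpha_i\mu_i(l)$, so $\mu_l(i)\le2\mu_i(l)$. There are at most $nd$ satellites, and therefore

$$\sum_{l\text{ satellite}}D_l\le knd+2d\sum_{i\text{ hub}}\sum_l\mu_i(l)=(k+2)nd .$$

Each satellite has $g_l\le(k+2)D_l$ and $z_l\le2ks_H$. Together they contribute $O(ns_Hd)=o(M)$. ∎

## IV. Interference and Synergy

### A. The Largest Synergy

The bound $p_k^*$ is $p_{1,b}$ with $k$ replaced by $k-1$. It also settles two questions that involve all four strategies.

**Corollary 1.** *Fix $k\ge1$ and $r\in(0,1)$.*

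*(a) Some network in $\mathcal G_k$ makes $IT$ stable at $p=0$ if and only if $r>k/(k+2)$.*

*(b) The infimum of the penalties at which some network in $\mathcal G_k$ makes $IT$ favoured over all three rivals is $\max\{0,\,2-2r(k+2)/k\}$.*

*Proof.* (a) At $p=0$, expression (5) equals $p_{IU}-r\chi$. Also, $p_{IU}<0$ implies $\kappa>0$. So $IT$ is stable exactly when $p_{IU}<0$. By Theorems 1 and 2, this is possible exactly when $p_k^*<0$.

(b) By (2), $IT$ is favoured over $X$ exactly when

$$(a_{IT,IT}-a_{XX})(1+\kappa)+(a_{IT,X}-a_{X,IT})(1-\kappa)>0,$$

which is the structure-coefficient rule of [11]. For $NT$, it reads $\kappa>-1$. For $NU$, it reads $2r(1+\kappa)+(p-2)(1-\kappa)>0$. For $IU$, the left side is larger than this by $p(1+\kappa)$. So all three hold exactly when $\kappa>-1$ and $p>2-2r(1+\kappa)/(1-\kappa)$. This threshold decreases in $\kappa$, and Theorems 1 and 2 finish the proof. ∎

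The table compares these results with regular graphs. Negative penalties are to be read as zero.

| Requirement on $IT$ | Large $k$-regular graphs ($k\ge2$) | Optimum over $\mathcal G_k$ |
|---|---|---|
| Resists $IU$ | $p>1-r-\frac{1+r}{k+2}$ | $p>1-r-\frac{1+r}{k+1}$ |
| Favoured over all rivals | $p>2-2r\frac{k+3}{k+1}$ | $p>2-2r\frac{k+2}{k}$ |
| Stable without a penalty | $r>\frac{k+1}{k+3}$ | $r>\frac{k}{k+2}$ |

Thus the condition $r>2/3$ of [1] improves to $r>3/5$ at minimum degree three, and to $r>1/3$ with unrestricted degrees. Neither value can be lowered.

### B. Maximal Synergy Forces Interference

One might hope to approach $p_k^*$ while also making $\chi$ large, so that $NU$ is cheap to resist. No sequence of networks does this.

**Theorem 3.** *Along any sequence in $\mathcal G_k$ with $p_{IU}\to p_k^*$, we have $\chi\to0$ and*

$$p_{NU}\to2\Big(1+\frac1k\Big)p_k^*.$$

*In particular, if $r<k/(k+2)$, there is $\gamma=\gamma(k,r)>0$ such that stability of $IT$ requires $p>p_k^*+\gamma$ on every network in $\mathcal G_k$.*

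The idea is that near-equality in Lemma 3 makes a walk return to its starting point many times. Two of the three walks that define $R$ then meet early.

*Proof.* Put $Z=\sum_iz_iw_i$. Since $v_i=2(P\tau)_{ii}-(P\tau P^{\mathsf T})_{ii}\le s_i$, (10) gives

$$(P^2\tau)_{ii}\le\tfrac32s_i.\tag{16}$$

Hence $C\le3Z$. Since $D_i\ge d_i/2$, (8) gives $C+Q\ge Z/2$.

The hypothesis means that $\kappa\to1/(k+1)$, so (14) is $o(C)$. Its terms are positive, and therefore

$$Q=o(Z),\qquad\sum_iz_ig_i=o(Z),\qquad C\ge\big(\tfrac12-o(1)\big)Z.\tag{17}$$

It suffices to show that $R=o(Z)$. Fix $t_0>0$.

*1) From three walks to two:* For a node $i$, take three independent walks. Walk 1 starts at $i$, walk 2 at a uniform neighbour of $i$, and walk 3 at a node drawn from row $i$ of $P^2$. Let $T_{ab}$ be the meeting time of walks $a$ and $b$. Put

$$R_i=\mathbb E\min(T_{12},T_{13},T_{23}),\qquad q_i=\mathbb P(T_{12}>t_0)>0.$$

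Then $R=\sum_id_iw_iR_i$.

Call the path of walk 1 *bad* if, conditionally on it, $T_{12}>t_0$ has probability greater than $\sqrt{q_i}$. By Markov's inequality, the path is bad with probability at most $\sqrt{q_i}$. This event is independent of $T_{23}$. Conditionally on the path, $T_{12}$ and $T_{13}$ are independent. Splitting according to whether the path is bad gives, for $t\ge t_0$,

$$\mathbb P\big(\min(T_{12},T_{13},T_{23})>t\big)\le\sqrt{q_i}\,\big[\mathbb P(T_{23}>t)+\mathbb P(T_{13}>t)\big].$$

We have $\mathbb ET_{12}=(s_i-1)/(2\alpha_i)\le s_i$. By (16), $\mathbb ET_{13}\le\frac32s_i$. The triangle inequality then gives $\mathbb ET_{23}\le\frac52s_i$. Integrating over $t$ yields $R_i\le t_0+4s_i\sqrt{q_i}$, so

$$R\le t_0Q+8\sum_iz_iw_i\sqrt{q_i}.\tag{18}$$

*2) From two walks to one:* Write $h(t)=h_t(i,i)$, which is decreasing by (12). By the backward equation, walk 2 is at $i$ at time $t$ with probability $h+\dot h/\alpha_i$. Let $T\ge T_{12}$ be the first time at which walks 1 and 2 are both at $i$. The strong Markov property gives

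$$\int_0^\infty e^{-t/t_0}\,h\,(h+\dot h/\alpha_i)\,dt=\mathbb E\big[e^{-T/t_0}\big]\int_0^\infty e^{-t/t_0}h^2\,dt.$$

Since $\int_0^\infty(-h\dot h)\,dt\le\frac12\le\alpha_i$, we obtain

$$(1-e^{-1})\,q_i\le\mathbb E\big[1-e^{-T/t_0}\big]\le\frac1{(1-e^{-1})\,t_0\,h(t_0)^2}.$$

Thus

$$q_i\le\frac3{t_0\,h_{t_0}(i,i)^2}.\tag{19}$$

*3) Near-equality in Lemma 3:* We claim that there is $\delta=\delta(k,t_0)>0$ such that, on every network in $\mathcal G_k$,

$$g_i\le\delta w_i\quad\Longrightarrow\quad h_{t_0}(i,i)>\frac1{k+2}.\tag{20}$$

Otherwise, there is a sequence of networks and nodes with $g_i/w_i\to0$ and $h_{t_0}(i,i)\le1/(k+2)$. By (15), $w_i\to\infty$, so $\alpha_i\to1$.

Recall that $\lambda=(k+2)/(k+1)$. Since $g_i\ge(k+2)d_i\mu_i(i)-(k+1)w_i$, we have $\limsup\mu_i(i)\le1/\lambda$. Put $V=\Lambda+\Lambda'\in(0,4]$, with $\Lambda,\Lambda'$ from Lemma 3 at node $i$. By (12), $\mathbb EV\le2\lambda$ and $\limsup\mathbb E[1/V]\le1/(2\lambda)$. Hence

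$$\tfrac12\,\mathbb E(\Lambda-\lambda)^2\le\tfrac14\,\mathbb E(V-2\lambda)^2\le\mathbb E\frac{(V-2\lambda)^2}{V}=\mathbb EV-4\lambda+4\lambda^2\,\mathbb E\frac1V\le o(1).$$

So $\Lambda\to\lambda$ in mean square, and (12) gives

$$h_{t_0}(i,i)\to1-\frac{1-e^{-\lambda t_0}}{\lambda}>\frac1{k+2}.$$

This contradiction proves (20).

*4) Conclusion:* By (17), the nodes with $g_i>\delta w_i$ contribute only $o(Z)$ to $\sum_iz_iw_i$. At all other nodes, (19) and (20) give $q_i\le3(k+2)^2/t_0$. By (18),

$$\limsup R/Z\le8\sqrt3\,(k+2)/\sqrt{t_0}.$$

Since $t_0$ is arbitrary, $R=o(Z)$ and $\chi\to0$. Substituting in (6) gives

$$p_{NU}\to2-2r\frac{k+2}k=2\Big(1+\frac1k\Big)p_k^*.$$

Finally, let $r<k/(k+2)$, so that $p_k^*>0$. If no $\gamma$ existed, then by Theorem 1 some sequence would have $p_{IU}\to p_k^*$ and $\limsup p_{NU}\le p_k^*$. This contradicts the limit just proved. ∎

To compare with a well-mixed population, take the complete graph. For distinct nodes, $\tau_{ij}=N/2$ and $\tau_{iml}=N/6$. So $\kappa\to0$ and $\chi\to1/3$, and the stability threshold tends to $\max\{1-r,\,3/2-2r\}$. The limit of $p_{NU}$ in Theorem 3 exceeds this value exactly when

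$$r<\min\Big\{\frac k8,\ \frac k{k+4}\Big\}.$$

In that range, every network sufficiently close to optimal against $IU$ needs a larger penalty for stability than a large well-mixed population does. Our $NU$ thresholds concern fixation, so they differ from the local-stability thresholds of [1], but the interference comes from the same mutant.

We have determined the optimal penalty for resisting $IU$, the optimal penalty for being favoured over all rivals, and the exact range of $r$ in which a network alone can stabilise trust. For $r<k/(k+2)$, we have not determined the optimal penalty for resisting $IU$ and $NU$ together. It lies strictly above $p_k^*$ and is at most $2(1+1/k)p_k^*$. Its exact value remains open, as do the corresponding limits for averaged payoffs and for stronger selection.
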